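# Sharp Degree Tails for ReLU Transition Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The ReLU Transition Graph (RTG) of a network has a node for each linear region and an edge for each shared facet. Dhayalkar's degree-sparsity lemma limits its high-degree nodes by Markov's inequality. We determine how far this can be improved for generic networks with $d\ge2$ inputs, $L$ hidden layers and arbitrary widths. The largest possible fraction of nodes of degree at least $D$ is $\Theta(D^{-\alpha})$. In the plane $\alpha=2^L/(2^L-1)$, so Markov's inequality can be beaten at every depth. For $d\ge3$ the exponent drops from $2$ to $1$ at the second hidden layer. With $N$ regions, the largest possible degree is $\Theta(N^{1-2^{-L}})$ for $d=2,3$ and $\Theta(N^{1-3^{1-L}/2})$ for $d=4,5$. For $d=2,3,5$ we also determine the largest total degree of $m$ nodes, for every $m$. These results are tight up to factors depending only on $d$ and $L$.

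## 1 Introduction

A ReLU network cuts its input space into convex regions, one for each activation pattern. Dhayalkar [1] organizes these regions into the **ReLU Transition Graph**. The degree of a node counts the neurons that can be the first to switch when an input leaves the region.

Lemma 3 of [1] shows that at least half of the nodes have degree at most twice the average, and that paper builds its pruning scheme on this fact. The proof is Markov's inequality, which uses nothing about networks. In the planar experiments of [1], no node exceeds twice the average. This suggests that high-degree nodes, which we call *hubs*, may be much rarer than the lemma guarantees.

We make three contributions. First, we find the worst-case tail of the degree distribution at every depth and in every dimension $d\ge2$ (Theorem 3). The planar setting turns out to be exceptional. With three inputs and two hidden layers, a fraction $\Omega(1/D)$ of all nodes can have degree at least $D$, although the average degree is bounded.

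Second, we determine how large hubs can be. In the plane, the largest total degree of $m$ among $N$ nodes is $\Theta(N(m/N)^{2^{-L}})$ (Theorem 1). We obtain the corresponding formulas in dimensions three and five, and the maximum degree in dimension four (Theorem 2).

Third, we prove two inequalities for hyperplane arrangements inside a polytope that do not depend on the number of hyperplanes (Lemmas 2 and 5). They make our bounds independent of width.

The mechanism is as follows. A neuron that cuts a region must cut off one of its vertices. Neurons that cut off the same vertex and bound the same new region must cross each other, and crossings create regions. A region with many vertices can therefore gain many facets cheaply, and each layer supplies vertices to the next.

## 2 Related Work

**Region Counting:** Montúfar et al. [5] and Serra et al. [6] bound the number of regions in terms of the architecture. We fix the number of regions and ask how unevenly facets can be distributed among them. Our constructions use absolute values to fold the input, as in [5].

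**Degrees of Linear Regions:** The closest work is that of Fan et al. [3] and Gaines and Bi [4], who study upper bounds on the mean degree. The latter also observe a right-skewed degree distribution in experiments. A sequel to [1] proposes a binomial model at random initialization [2]. A bound on the mean gives only a $1/D$ tail and an $O(N)$ maximum degree. We know of no stronger width-free bounds for deep networks, and our proofs use none of these estimates.

**Constructing Complicated Regions:** We borrow two devices from Fan et al. [3]. One is cutting off a corner with a neuron of the next layer. The other is confining parallel cuts to one region by large weights. They apply the second to a degenerate network and obtain unbounded mean degree, which is why we assume genericity. Our additions are the recursion that minimizes the total number of regions, the arrangements of Lemma 3, and the matching upper bounds.

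**Many Cells in Arrangements:** Any $m$ cells in an arrangement of $n$ hyperplanes have $O(m^{2/3}n^{d/3}+n^{d-1})$ facets in total [7, 8]. For one layer in general position on $\mathbb R^d$ this already gives a $D^{-2}$ tail, so that exponent is classical. Inside a region of a deep network, however, most hyperplanes may fail to meet, and bounds in terms of $n$ are too weak. Crossing-sensitive bounds close to the planar case of Lemma 2 appear in [9]. We use the deletion argument of Aronov, Matoušek and Sharir [10], random sampling in the style of Clarkson and Shor [11], and Seidel's proof of the asymptotic upper bound theorem [12].

## 3 Preliminaries and Definitions

Networks are fully connected, have biases, and have $L$ hidden ReLU layers of arbitrary widths. The domain is $\mathcal X=[-1,1]^d$ with $d\ge2$, as in [3] and the experiments of [1]. Theorem 3 also covers $\mathbb R^d$. Implied constants depend only on $d$ and $L$.

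We write $\operatorname{vert}(P)$ for the number of vertices of a polytope $P$. A *sign vector* of a family of functions is its vector of signs, in $\{+,0,-\}$, at some point. It is *nonnegative* if it has no entry $-$. We use two constants:
$$
\beta_d=\frac1{\lfloor d/2\rfloor+1},\qquad \gamma_d=\frac12\Big(\frac23\Big)^{\lfloor\log_2 d\rfloor-1}.
$$
Both equal $1/2$ for $d=2,3$, and both equal $1/3$ for $d=4,5$.

### 3.1 Definition 1: Cells

Let $z_i$ be the pre-activation of neuron $i$. For a binary pattern $a$, let $z_i^a$ be the affine function obtained when the ReLU of each neuron $j$ is replaced by multiplication by $a_j$. Put
$$
C_a=\{x\in\mathcal X:(2a_i-1)z_i^a(x)\ge0\text{ for all }i\}.
$$
By induction on layers, $z_i=z_i^a$ on $C_a$, and using $z_i$ in the definition gives the same set. The nonempty sets $C_a$ are the *cells*. The cells of the first $\ell$ layers are the *level-$\ell$ cells*, and $\mathcal X$ is the level-$0$ cell.

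### 3.2 Definition 2: Generic Network

A network is *generic* if, for every $a$ and $x\in C_a$, the constraints of $C_a$ that are tight at $x$ have linearly independent gradients. The constraints of $\mathcal X$ are included. This is a transversality condition of the kind used in [13, 14].

### 3.3 Definition 3: RTG Degree Statistics

Following Definition 3 of [1], the RTG of a generic network has the cells as nodes. Two cells are adjacent when their intersection has dimension $d-1$. Over generic networks of depth $L$, define:

- $\operatorname{Tail}_{d,L}(D)$, the supremum of the fraction of nodes with degree at least $D$;
- $S_{d,L}(m,N)$, the largest total degree of at most $m$ nodes in an RTG with at most $N$ nodes.

We always assume $D\ge1$, $N\ge2$ and $1\le m\le N$.

### 3.4 Definition 4: Generic Arrangement

A *generic arrangement* $(Q,\mathcal H)$ consists of a $d$-polytope and a finite family of affine functions with the following property. At each point of $Q$, the gradients of the vanishing functions and the normals of the facets of $Q$ through that point are linearly independent.

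Its *cells* are the nonempty subsets of $Q$ obtained by imposing $g\ge0$ or $g\le0$ for each $g\in\mathcal H$. Its *vertices* are the vertices of its cells. A facet of a cell is *new* if it is not contained in $\partial Q$. Subfamilies and nonempty sections $(Q\cap\{g=0\},\mathcal H\setminus g)$ are again generic.

## 4 Theoretical Framework

### 4.1 Lemma 1: Structure of Generic Networks

*(a) For every choice of weights, almost every choice of biases gives a generic network.*

*(b) In a generic network, each cell is a simple $d$-polytope, and its degree is the number of its facets not contained in $\partial\mathcal X$. A level-$(\ell-1)$ cell and the pre-activations of layer $\ell$ form a generic arrangement, whose cells are level-$\ell$ cells.*

*(c) If a generic network has at most $N$ cells, then $\sum_P\operatorname{vert}(P)\le6^d2^{dL}N$, where $P$ ranges over the cells of any one level. In particular, the average degree is $O(1)$.*

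The proof is in Appendix A.1. Part (c) lets us charge vertices created at any layer to the final number of regions.

### 4.2 Lemma 2: Facets of Many Cells

*Let $(Q,\mathcal H)$ be a generic arrangement with $Y$ vertices, and let $f=\operatorname{vert}(Q)$. Any $m$ cells have $O(\mu+\sqrt{\mu Y})$ new facets in total, where*
$$
\mu=m+f\quad(d=2),\qquad \mu=mf\quad(d\ge3).
$$

The proof is in Appendix A.2. The change from a sum to a product is what separates the plane from higher dimensions. Cutting a polygon into $m$ strips adds $O(m)$ vertices, whereas slicing a prism copies its whole cross-section $m$ times.

### 4.3 Lemma 3: Complex Envelopes with Few Regions

A *tip* of a family of affine functions on $\mathbb R^e$ is a point where exactly $e$ members vanish, their gradients are independent, and all other members are positive.

*Let $e\ge2$ be a power of two, $T\ge1$ and $R\ge2$. There is a family of affine functions $\psi(u,v)-h$ on*
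$$
\mathcal D_R=\{(u,v,h)\in\mathbb R\times[-R,R]^{e-2}\times\mathbb R\}
$$
*with the following properties, whose constants depend only on $e$.*

1. *It has $O(\sqrt T)$ members, with pairwise distinct coefficients of $u$.*
2. *On $\mathcal D_R$ it has $O(T)$ sign vectors, of which $O(T^{1-\gamma_e})$ are nonnegative. At most $O(1)$ members vanish at any point.*
3. *It has $\Theta(T^{1-\gamma_e})$ designated tips, all with $v\in[-1,1]^{e-2}$.*

The proof is in Appendix A.3. In dimension four this gives a cell with $\Theta(T^{2/3})$ vertices among $O(T)$ cells. An unrestricted arrangement in general position in $\mathbb R^4$ allows only $O(T^{1/2})$.

### 4.4 Lemma 4: Networks with Hubs

*Let $e\ge2$ be a power of two, $L\ge2$ and $\theta=\gamma_e^{L-1}$. Let $T,t\ge1$ be real and $m\ge1$ an integer.*

*(a) If $d\ge e$, some generic network has $O(mT)$ nodes, $m$ of which have degree $\Omega(T^{1-\theta/2})$. For $e=2$ this also holds when $L=1$.*

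*(b) If $d\ge e+1$, some generic network has $O(T+mt^2T^{1-\theta})$ nodes, $m$ of which have degree $\Omega(tT^{1-\theta})$.*

The proof is in Appendix A.4. The examples fill a set of positive measure in parameter space.

### 4.5 Theorem 1: Hubs in the Plane

*For every $L\ge1$,*
$$
S_{2,L}(m,N)=\Theta\big(m^{2^{-L}}N^{1-2^{-L}}\big).
$$

The proof is in Appendix A.5. At fixed depth, $o(N)$ nodes of a planar RTG can therefore meet only $o(N)$ edges.

### 4.6 Lemma 5: Vertices of One Cell

*Let $(Q,\mathcal H)$ be a generic arrangement with $Y$ vertices, and let $f=\operatorname{vert}(Q)$. Every cell has $O(f^{\beta_d}Y^{1-\beta_d})$ vertices.*

The proof is in Appendix A.6. This limits the number of corners that one layer can offer to the next.

### 4.7 Theorem 2: Hubs in Higher Dimensions

*For every $d\ge2$ and $L\ge1$:*

*(a)* $S_{d,L}(m,N)=O\big(\min\{N,\ \sqrt m\,N^{1-\beta_d^{L-1}/2}\}\big)$.

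*(b)* $S_{d,L}(1,N)=\Omega\big(N^{1-\gamma_d^{L-1}/2}\big)$.

*(c) If $d\ge3$, then* $S_{d,L}(m,N)=\Omega\big(\min\{N,\ \sqrt m\,N^{1-\gamma_{d-1}^{L-1}/2}\}\big)$.

*Thus (a) is tight for $m=1$ when $d\le5$, and for all $m$ when $d\in\{3,5\}$.*

The proof is in Appendix A.7. In dimension three, $\Theta(N^{2^{1-L}})$ nodes can meet a constant fraction of all edges, and asymptotically fewer cannot. In dimension five the threshold is $\Theta(N^{3^{1-L}})$.

### 4.8 Theorem 3: Sharp Degree-Sparsity

*For every $d\ge2$ and $L\ge1$, we have $\operatorname{Tail}_{d,L}(D)=\Theta(D^{-\alpha})$, where*
$$
\alpha=\begin{cases}
2,&L=1,\\[2pt]
2^L/(2^L-1),&d=2,\\[2pt]
1,&d\ge3\text{ and }L\ge2.
\end{cases}
$$
*The same holds when $\mathcal X$ is replaced by $\mathbb R^d$ in Definitions 1–3.*

The proof is in Appendix A.8. Markov's inequality gives $\alpha=1$. Its rate can be improved exactly when the network is shallow or the input is planar.

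## 5 Worked Example

Take $d=L=2$. In the first layer, place $s^2$ lines tangent to a parabola. They create $O(s^4)$ regions, one of which has $\Theta(s^2)$ corners.

At each corner, let $g_1,g_2$ be the two functions that vanish there. Add $s$ second-layer neurons of the form $c_1|g_1|+c_2|g_2|-\eta$. Their zero sets are tiny quadrilaterals, chosen to replace the corner by $s$ edges. They create $O(s^2)$ regions per corner.

The network has $N=O(s^4)$ regions and a node of degree $\Omega(s^3)$. By Theorem 1, the exponent $3/4$ is optimal. The table lists further optimal exponents.

| Hidden layers $L$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Tail exponent, $d=2$ | $2$ | $4/3$ | $8/7$ | $16/15$ |
| Tail exponent, $d\ge3$ | $2$ | $1$ | $1$ | $1$ |
| Maximum degree, $d=2,3$ | $N^{1/2}$ | $N^{3/4}$ | $N^{7/8}$ | $N^{15/16}$ |
| Maximum degree, $d=4,5$ | $N^{1/2}$ | $N^{5/6}$ | $N^{17/18}$ | $N^{53/54}$ |

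## 6 Conclusion

The degree count in the sparsity lemma of [1] admits a polynomial improvement for shallow networks and for planar inputs, and only a constant-factor improvement otherwise. The largest possible degree is sublinear in the number of regions at every fixed depth. Its exponent approaches one geometrically in $L$, at a rate that depends on the input dimension. Degree bounds observed on planar inputs therefore need not carry over even to three inputs.

## 7 Limitations

For $L\ge2$, Theorem 2 leaves gaps when $d\ge6$, and for intermediate $m$ when $d=4$. In high dimension, $\beta_d$ is about $2/d$ while $\gamma_d=O(d^{-0.58})$. Our constants depend on $d$ and $L$. The examples use weights of very different sizes and say nothing about typical trained networks.

We use facet adjacency throughout. The experiments of [1] instead join patterns at Hamming distance one, which can add edges. For example, take first-layer pre-activations $x$ and $x+2$ on $[-1,1]$, followed by $|x|-1/2$. The two outer intervals differ in one bit but do not touch.

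## References

[1] S. R. Dhayalkar. The geometry of ReLU networks through the ReLU transition graph. arXiv:2505.11692, 2025.

[2] S. R. Dhayalkar. Discrete functional geometry of ReLU networks via ReLU transition graphs. arXiv:2509.03056, 2025.

[3] F.-L. Fan, W. Huang, X. Zhong, L. Ruan, H. Xiong, T. Zeng, F. Wang. Deep ReLU networks have surprisingly simple polytopes. arXiv:2305.09145.

[4] B. B. Gaines, J. Bi. Characterizing the discrete geometry of ReLU networks. *ICLR*, 2026. arXiv:2606.07728.

[5] G. Montúfar, R. Pascanu, K. Cho, Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

[6] T. Serra, C. Tjandraatmadja, S. Ramalingam. Bounding and counting linear regions of deep neural networks. *ICML*, 2018.

[7] K. Clarkson, H. Edelsbrunner, L. Guibas, M. Sharir, E. Welzl. Combinatorial complexity bounds for arrangements of curves and spheres. *Discrete Comput. Geom.* 5, 1990.

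[8] P. K. Agarwal, B. Aronov. Counting facets and incidences. *Discrete Comput. Geom.* 7, 1992.

[9] P. K. Agarwal, B. Aronov, M. Sharir. On the complexity of many faces in arrangements of pseudo-segments and of circles. In *The Goodman–Pollack Festschrift*, Springer, 2003.

[10] B. Aronov, J. Matoušek, M. Sharir. On the sum of squares of cell complexities in hyperplane arrangements. *J. Combin. Theory Ser. A* 65, 1994.

[11] K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

[12] R. Seidel. The upper bound theorem for polytopes: an easy proof of its asymptotic version. *Comput. Geom.* 5, 1995.

[13] J. E. Grigsby, K. Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. *SIAM J. Appl. Algebra Geom.* 6, 2022.

[14] M. Masden. Algorithmic determination of the combinatorial structure of the linear regions of ReLU neural networks. arXiv:2207.07696.

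## Appendix

### A.1 Proof of Lemma 1: Structure of Generic Networks

**(a)** Fix a pattern $a$, a set $J$ of neurons and a face of $\mathcal X$. Gradients do not depend on biases. Suppose the gradients of the $z_i^a$, $i\in J$, together with the normals defining the face, are dependent. Then $(z_i^a)_{i\in J}$ maps the face into a proper affine subspace of $\mathbb R^J$.

Changing the biases in $J$ translates this subspace by a unitriangular, hence invertible, linear function of the change. So the subspace contains $0$ only for a null set of biases. There are finitely many choices of $a$, $J$ and the face.

**(b)** Independence of tight constraints makes every cell a simple $d$-polytope. It also shows that each constraint that is tight somewhere defines its own facet. The facet of $C_a$ defined by neuron $i$ lies in the cell obtained by flipping $a_i$. Conversely, suppose $\dim(C_a\cap C_b)=d-1$. At some common point only one constraint is tight, so $a$ and $b$ differ in that neuron alone.

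Every point of a level-$\ell$ cell lies in a cell that extends its pattern. Hence truncations of a generic network are generic, which gives the statement about arrangements.

**(c)** We first describe a *charging rule* for a generic arrangement $(Q,\mathcal H)$. Fix a linear function $\xi$ that is injective on its vertices. Given a sign vector with zero set $J$, let $F\subseteq Q$ be the polytope where the members of $J$ vanish and the other signs hold weakly. Let $x$ be the $\xi$-lowest vertex of $F$.

Use the $d$ constraints tight at $x$ as coordinates. No coefficient of $\xi$ is zero, because $\xi$ is not constant on any edge. For each member of $J$, choose the side on which $\xi$ increases. This selects a cell that contains $F$ and has lowest vertex $x$. Charge the sign vector to that cell.

The set $J$ is a subset of the at most $d$ functions vanishing at the cell's lowest vertex. Hence each cell is charged by at most $2^d$ sign vectors, and by at most $d$ with a single zero.

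Now take a sign vector of the whole network, realized at a point $y$. Starting from $P_0=\mathcal X$, apply the rule to the signs of layer $\ell$ inside $P_{\ell-1}$ to obtain a level-$\ell$ cell $P_\ell\ni y$. Each final cell arises from at most $2^{dL}$ sign vectors, so there are at most $2^{dL}N$ sign vectors.

A vertex is determined by its sign vector and its tight cube constraints, for which there are $3^d$ choices. It belongs to at most $2^d$ cells. This proves the bound at level $L$. Truncations have at most $N$ cells, so the bound holds at every level. Finally, a simple polytope $P$ has at most $d\operatorname{vert}(P)$ facets. ∎

### A.2 Proof of Lemma 2: Facets of Many Cells

Let $Z\le Y$ count the vertices at which at least two members of $\mathcal H$ vanish. We prove the bound $O(\mu+\sqrt{\mu Z})$ by induction on $d$.

Choose an interior point in each of the $m$ cells. For $\mathcal S\subseteq\mathcal H$, call a cell of $(Q,\mathcal S)$ *marked* if it contains a chosen point. Let $F(\mathcal S)$ count the pairs $(P,g)$ in which $P$ is marked and $g\in\mathcal S$ defines a facet of $P$. Keep each function independently with probability $p$, and set $\phi(p)=\mathbb E F(\mathcal S)$. We must bound $\phi(1)$.

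**Step 1: a bound for sparse samples.** Call $g\in\mathcal S$ *isolated* if it has a zero in $Q$ but shares none there with another member of $\mathcal S$. The isolated hyperplanes cut $Q$ into pieces whose adjacency graph is a tree. Each leaf is one whole side of a hyperplane and so contains a vertex of $Q$. Thus there are at most $f$ leaves, and any $m$ nodes of the tree have total degree at most $2m+f$. An isolated hyperplane bounds one cell on each side, so isolated functions contribute at most $2m+f$ to $F(\mathcal S)$.

If $g$ defines a facet and is not isolated, its section has more than one cell. Every facet in $\{g=0\}$ then contains a vertex where at least two members of $\mathcal S$ vanish. Each such vertex serves at most $d2^d$ pairs. Therefore
$$
\phi(p)=O(\mu+p^2Z).\tag{1}
$$

**Step 2: deleting one function.** A *wall* is a facet shared by two marked cells. By the charging rule of A.1, there are at most $dm$ walls. A wall in $\{g=0\}$ is a cell of the section by $g$. Let $W(\mathcal S)$ be the total number of new facets of all walls, each taken in its own section.

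Fix $g\in\mathcal S$. Send each counted pair $(P,g')$ with $g'\ne g$ to $(\tilde P,g')$, where $\tilde P$ is the cell of $\mathcal S\setminus g$ containing $P$. The image is counted by $F(\mathcal S\setminus g)$.

Two pairs have the same image only if $g$ splits $\tilde P$ into two marked cells and $g'$ defines a facet of both. By convexity, $g'$ then vanishes somewhere on the wall between them. By genericity, it defines a new facet of that wall. The pairs with $g'=g$, summed over $g$, number $F(\mathcal S)$. Hence
$$
\sum_{g\in\mathcal S}\big(F(\mathcal S)-F(\mathcal S\setminus g)\big)\le F(\mathcal S)+W(\mathcal S).
$$
Differentiating the product measure shows that the left side has expectation $p\phi'(p)$. So
$$
p\phi'(p)-\phi(p)\le\mathbb E W(\mathcal S).\tag{2}
$$

**Step 3: the walls.** If $d=2$, walls are segments and $W\le4m$.

If $d\ge3$, let $m_g$ walls lie in $\{g=0\}$. The polytope $Q\cap\{g=0\}$ has at most one vertex per edge of $Q$, hence $O(f)$ vertices. Let $Z_g$ count the vertices where $g$ and at least two other members of $\mathcal S$ vanish. Then $\mathbb E\sum_{g\in\mathcal S}Z_g\le dp^3Z$. By induction,
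$$
W=O\Big(\sum_{g:\,m_g\ge1}\big(m_gf+\sqrt{m_gfZ_g}\big)\Big).
$$
By Cauchy–Schwarz and Jensen's inequality, in both cases
$$
\mathbb EW=O\big(\mu+p^{3/2}\sqrt{\mu Z}\big).
$$

**Step 4: integration.** By (2), the derivative of $\phi(p)/p$ is at most $O(\mu p^{-2}+p^{-1/2}\sqrt{\mu Z})$. Integrating from $p_0$ to $1$ and using (1) gives
$$
\phi(1)=O\big(\mu/p_0+p_0Z+\sqrt{\mu Z}\big).
$$
Take $p_0=1$ if $Z\le\mu$, and $p_0=\sqrt{\mu/Z}$ otherwise. ∎

### A.3 Proof of Lemma 3: Complex Envelopes with Few Regions

For $e=2$, take $\psi_i(u)=i^2-2iu$ for $1\le i\le s$, where $s=\lceil\sqrt T\rceil+1$. These lines have $O(s^2)$ sign vectors. At most two pass through any point, since $\psi_i(u)-h$ is quadratic in $i$. The smallest value $\psi_i(u)$ belongs to the index nearest $u$. So there are $s-1$ tips, at $u=i+\frac12$, and $2s$ nonnegative sign vectors.

We now pass from $e$ to $2e$. Write $\gamma=\gamma_e$, so that $\gamma_{2e}=2\gamma/3$. Start with the family in dimension $e$ for the parameters $T^{1/3}$ and $R$.

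**Step 1: a product.** Put $\bar v=(q,q',v,v')\in\mathbb R^{2e-2}$. For each $\psi$, form the two functions
$$
\psi(\bar u+\kappa q,v)+\omega\bar u,\qquad \psi(\bar u+\kappa q',v')-\omega\bar u .
$$
Choose $\omega>0$ so large that all coefficients of $\bar u$ are distinct. List the functions as $\chi_1,\dots,\chi_r$ in increasing order of that coefficient. Here $r=O(T^{1/6})$.

Under the invertible linear map
$$
(\bar u,\bar v,\bar h)\mapsto\big((\bar u+\kappa q,\ v,\ \bar h-\omega\bar u),\ (\bar u+\kappa q',\ v',\ \bar h+\omega\bar u)\big),
$$
the family $\chi_j-\bar h$ becomes two copies of the old family in separate variables. For $\bar v\in[-R,R]^{2e-2}$ it therefore has $O(T^{2/3})$ sign vectors, of which $O(T^{2(1-\gamma)/3})$ are nonnegative, and $O(1)$ simultaneous zeros. Pairs of designated tips give $\Theta(T^{2(1-\gamma)/3})$ tips. For large $\kappa$, all of them have $|q|,|q'|\le1$.

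**Step 2: flattened copies along a parabola.** Let $s=\lceil T^{1/3}\rceil$. The new family, in coordinates $(w,\bar v,h)$, is
$$
b_i+\delta\,\chi_j\big(\Lambda(w-i),\bar v\big),\qquad b_i=i^2-2iw-h,\qquad 1\le i\le s,\quad 1\le j\le r.
$$
We call the $r$ functions with a given $i$ *block $i$*.

Choose $\Lambda$ so large that block $i$ is strictly monotone in $j$ whenever $|w-i|\ge\frac14$ and $\bar v\in[-R,R]^{2e-2}$. This is possible because the coefficients of $\bar u$ increase strictly.

Put $\rho(w)=1+\operatorname{dist}(w,[0,s+1])$. Choose $\delta>0$ so small that $|\delta\chi_j(\Lambda(w-i),\bar v)|<\rho(w)/10$ throughout the domain, and all $sr$ coefficients of $w$ are distinct. Since $sr=O(\sqrt T)$, property 1 holds.

Call block $i$ *undecided* at a point if $|b_i|<\rho/10$. Otherwise all its members have the sign of $b_i$. There are two cases.

*Case 1: some undecided block $i$ has $|w-i|<\frac14$.* Then $\rho=1$, and for $i'\ne i$,
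$$
b_{i'}-b_i=(w-i')^2-(w-i)^2>\tfrac12 .
$$
So all other blocks are positive. Block $i$ has the signs of the product family at $(\Lambda(w-i),\bar v,-b_i/\delta)$. This case gives $O(sT^{2/3})=O(T)$ sign vectors. Of these, $O(sT^{2(1-\gamma)/3})=O(T^{1-2\gamma/3})$ are nonnegative.

*Case 2: every undecided block has $|w-i|\ge\frac14$.* The set $I=\{i:b_i<\rho/10\}$ is an interval, since $b_i$ is convex in $i$. Blocks outside $I$ are positive. Moving one step from $i$ away from $w$ increases $b_i$ by $2|w-i|+1\ge\rho$, so blocks in the interior of $I$ are negative.

Each endpoint block is negative or strictly monotone. It thus has $O(r)$ possible sign vectors and at most one zero. This case gives $O(s^2r^2)=O(T)$ sign vectors. A nonnegative one has $|I|\le2$ and at most three possibilities per endpoint block, so there are $O(s)$ of those. Property 2 follows.

Finally, take a block $i$ and a designated tip of the product family. Consider the point at which $(\Lambda(w-i),\bar v,-b_i/\delta)$ equals that tip. Several members of block $i$ vanish there, so the block is undecided and not strictly monotone. We are in Case 1, and the point is a tip of the new family. This gives $\Theta(T^{1-2\gamma/3})$ tips and proves property 3. ∎

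### A.4 Proof of Lemma 4: Networks with Hubs

We build a non-generic network, called the *seed*, and perturb it. The seed may ignore input coordinates, so we assume $d=e$ in (a) and $d=e+1$ in (b). Write $\gamma=\gamma_e$.

**Step 1: perturbation.** Suppose the pre-activations of the seed have $X$ sign vectors, with at most $B$ zeros each. Then at most $2^BX$ of the sets $C_a$ are nonempty. By compactness, empty ones stay empty under small perturbations. So every nearby generic network has at most $2^BX$ nodes.

Suppose also that a seed cell $C_a$ has a point where all its constraints are strict, and has $D$ facets not contained in $\partial\mathcal X$. For each such facet $F$, let $J_F$ be the set of constraints that vanish on all of $F$. These sets are disjoint. A point just beyond the relative interior of $F$ strictly violates the constraints in $J_F$ and strictly satisfies the rest.

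These strict inequalities survive small perturbations. A full-dimensional polytope is the intersection of its facet-defining constraints, so each $J_F$ still contains a facet-defining constraint. Hence $a$ has degree at least $D$ in every nearby generic network. By Lemma 1(a), almost all nearby networks are generic.

It thus suffices to build seeds with $B=O(1)$ and the required numbers of sign vectors and facets. We specify a family $\mathcal F_\ell$ of functions for each layer. Each $g\in\mathcal F_\ell$ is implemented by two neurons, with pre-activations $g$ and $-g$. The next layer can then use both $|g|$ and $\operatorname{ReLU}(-g)$.

**Step 2: corner gadgets.** Fix a simplex $\sigma\subset\mathbb R^{e-1}$ with vertices $s_1,\dots,s_e$ whose interior contains $[-1,1]^{e-1}$. Choose $R\ge2$ with $\sigma\subseteq[-R,R]^{e-1}$, and take the family of Lemma 3 with a parameter $T'$. Rescale $u$ so that the designated tips have $|u|\le1$. Add a common constant so that every $\psi$ is positive on $\sigma$.

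For $y\in\mathbb R_{\ge0}^e$, define
$$
G_\psi(y)=\sum_{i=1}^e\psi(s_i)y_i-1 .
$$
All these functions are negative at $y=0$. For $y\ne0$,
$$
G_\psi(y)=\|y\|_1\Big(\psi\Big(\frac{\sum_i y_is_i}{\|y\|_1}\Big)-\frac1{\|y\|_1}\Big).
$$
The map $y\mapsto(\sum_i y_is_i,1)/\|y\|_1$ is a diffeomorphism from the open orthant onto $\operatorname{int}\sigma\times(0,\infty)$. So the $G_\psi$ satisfy property 2 of Lemma 3 on the closed orthant, and they have $\Theta(T'^{1-\gamma})$ designated tips in the open orthant. We call this family the *corner gadget* of cost $T'$.

The *final gadget* of cost $T'$ is the two-dimensional corner gadget evaluated at $(y_1,y_2+\dots+y_e)$. It has $O(T')$ sign vectors and at least $\sqrt{T'}$ members. Each member takes part in a planar tip. Hence each member vanishes at some point of the open orthant where all the others are positive.

Both gadgets have positive coefficients. For each gadget there is therefore an $M$ such that all its functions are at least $1$ when $\max_iy_i\ge M$.

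**Step 3: the first layer.** Take the family of Lemma 3 with parameter $T$ and $R=2$. Choose a box $[-A,A]\times[-2,2]^{e-2}\times[-A',A']$ that contains the designated tips in its interior and on which $|\psi|<A'$ for all $\psi$. Stack $m$ copies of this box in the $h$ direction, and identify their union affinely with $[-1,1]^e$.

Let $\mathcal F_1$ consist of the functions $\psi+2A'b-h$ for $0\le b<m$. In box $b$, higher copies of the family are positive and lower copies are negative. So there are $O(mT)$ sign vectors.

At every level, *hub $b$* is the cell where the copies below $b$ are $\le0$ and all other functions constructed so far are $\ge0$. For $L=1$ and $e=2$, each hub has at least $\sqrt T$ facets, which proves that case.

**Step 4: adding a layer.** A *corner of level $\ell$* is a set $\{g_1,\dots,g_e\}\subseteq\mathcal F_\ell$ with three properties:

- Its common zero set consists of at most $2^{e(\ell-1)}$ interior points.
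- Near each of these points, $g_1,\dots,g_e$ are affine coordinates.
- No other member of $\mathcal F_1\cup\dots\cup\mathcal F_\ell$ vanishes at these points.

Distinct corners have disjoint zero sets. We maintain $\tau_\ell$ designated corners for each hub, each with a zero in that hub. The tips in Step 3 give $\tau_1=\Theta(T^{1-\gamma})$.

Given a gadget of cost $T'$, let $\mathcal F_{\ell+1}$ consist of the functions
$$
G\big(|g_1|/\eta,\dots,|g_e|/\eta\big),
$$
for all designated corners and all $G$ in the gadget. For small $\eta>0$, compactness shows that each set $\{\max_i|g_i|\le M\eta\}$ is a union of parallelepipeds, one around each zero of the corner. All these parallelepipeds are disjoint, and all other earlier functions have constant nonzero sign on each of them. Outside its own parallelepipeds, a corner's new functions are at least $1$.

Consequently, the new layer adds $O(m\tau_\ell T')$ sign vectors, and the number of simultaneous zeros stays $O(1)$. With the corner gadget, it adds only $O(m\tau_\ell T'^{1-\gamma})$ nonnegative sign vectors of the families $\mathcal F_1,\dots,\mathcal F_{\ell+1}$.

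Let $y$ be a point of the open orthant where the gadget is nonnegative and some member vanishes. Then $\max_i y_i<M$, so the equations $|g_i|=\eta y_i$ have exactly $2^e$ solutions in each parallelepiped of the corner. No earlier function vanishes at these solutions. Near a zero that it contains, a hub is one orthant in the coordinates $g_i$. So one of the solutions lies in the hub at level $\ell+1$.

For the corner gadget, each designated tip therefore gives a corner of level $\ell+1$, and $\tau_{\ell+1}=\Theta(\tau_\ell T'^{1-\gamma})$.

For the final gadget, each new function gives a point of the hub where it alone vanishes and is locally affine and nonconstant. The hub then has a strictly feasible point and at least $\tau_\ell\sqrt{T'}$ facets not contained in $\partial\mathcal X$.

**Step 5: part (a).** For $1\le\ell\le L-2$, build layer $\ell+1$ with the corner gadget of cost $T^{\gamma^\ell}$. By induction, $\tau_\ell=\Theta(T^{1-\gamma^\ell})$, and each layer adds $O(mT)$ sign vectors. Put
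$$
\tau=\tau_{L-1}=\Theta(T^{1-\theta}).
$$
Build layer $L$ with the final gadget of cost $T^\theta$. There are $O(mT)$ sign vectors in all, and each hub has $\Omega(\tau T^{\theta/2})=\Omega(T^{1-\theta/2})$ facets. Step 1 completes the proof.

**Step 6: part (b).** Build the first $L-1$ layers as in Step 5, with a single hub, on the first $e$ coordinates. The families $\mathcal F_1,\dots,\mathcal F_{L-1}$ have $O(T)$ sign vectors. Of these, $O(\tau_1+\dots+\tau_{L-1})=O(\tau)$ are nonnegative. In layer $L$ use the final gadget of cost $t^2$. Define
$$
\pi=\sum_{\ell<L}\ \sum_{g\in\mathcal F_\ell}\operatorname{ReLU}(-g),\qquad c=x_{e+1}+K\pi .
$$

To make $c$ available in layer $L$, add one neuron to each layer $\ell<L$. Its pre-activation is $x_{e+1}+2$ plus $K$ times the terms of $\pi$ from layers before $\ell$. These neurons are always active. Then add to layer $L$ the $m-1$ *slicing neurons* $c-\zeta_j$, where $-1<\zeta_1<\dots<\zeta_{m-1}<1$.

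On the hub, $\pi=0$. So the hub is cut into $m$ slices along $x_{e+1}$. Each slice has a strictly feasible point and at least $\tau t$ facets not contained in $\partial\mathcal X$.

It remains to count sign vectors. Partition the domain into classes by the sign vector of $\mathcal F_1,\dots,\mathcal F_{L-1}$. The closure of a class is a polyhedron on which $\pi$ is affine and nonnegative. Call the class *near* if $\pi$ has a zero on this closure. On every other class, $\pi$ is bounded below by a positive number. Choose $K$ so that $K\pi>3$ on all those classes. The slicing neurons are then positive on them, so they contribute $O(T+\tau t^2)$ sign vectors.

The sign vector of a near class arises from a nonnegative one by changing some of its $O(1)$ zeros. So there are $O(\tau)$ near classes. The final gadgets refine them into $O(\tau t^2)$ classes. The slicing neurons are thresholds of one function, so they multiply this count by at most $2m$ and add at most one zero.

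The total is $O(T+m\tau t^2)$, and Step 1 applies. ∎

### A.5 Proof of Theorem 1: Hubs in the Plane

**Upper bound.** Choose at most $m$ cells. Let $I_\ell$ be $m$ plus the total number of vertices of the distinct level-$\ell$ cells containing them. Then $I_0\le5m$, and $I_\ell=O(N)$ by Lemma 1(c).

Consider one of these level-$\ell$ cells and its parent $Q$ at level $\ell-1$. Each of its vertices is either an endpoint of a new edge or a vertex of $Q$. A vertex of $Q$ lies in only one child. Apply Lemma 2 in each parent. The values of $\mu$ sum to at most $I_{\ell-1}$, and the values of $Y$ sum to $O(N)$. By Cauchy–Schwarz,
$$
I_\ell=O\big(I_{\ell-1}+\sqrt{I_{\ell-1}N}\big)=O\big(\sqrt{I_{\ell-1}N}\big).
$$
Hence $I_L=O(N(m/N)^{2^{-L}})$, and $I_L$ bounds the total degree.

**Lower bound.** For bounded $N$, a network with two regions suffices. Otherwise, fix a small constant $c_0>0$ and put $m'=\min\{m,\lfloor c_0N\rfloor\}$. Apply Lemma 4(a) with $e=2$, $m'$ hubs and $T=c_0N/m'$. The network has at most $N$ nodes, and its hubs have total degree
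$$
\Omega\big(m'T^{1-2^{-L}}\big)=\Omega\big(m^{2^{-L}}N^{1-2^{-L}}\big).\qquad∎
$$

### A.6 Proof of Lemma 5: Vertices of One Cell

Orient the functions so that the given cell is $P=Q\cap\{g\ge0\text{ for all }g\in\mathcal H\}$. Let $P_p\supseteq P$ be the polytope obtained by keeping each function independently with probability $p$.

Let $n_i(p)$ be the expected number of vertices of $P_p$ at which at most $i$ functions vanish. These are the vertices that lie in faces of $Q$ of dimension at most $i$. We use three inequalities:
$$
n_1(p)=O(f),\tag{3}
$$
$$
n_i(p)\le n_{i-1}(p)+p^iY,\tag{4}
$$
$$
n_i(p)=O\big((p/p')^{\lfloor i/2\rfloor}\,n_i(p')\big)\qquad(0<p'\le p,\ \ 1\le i\le d+1).\tag{5}
$$

Inequality (3) holds because each edge of $Q$ contains at most two vertices of $P_p$. Inequality (4) holds because a vertex on exactly $i$ hyperplanes can appear only if all $i$ are kept.

For (5), first let $i\le d$ and put $j=\lfloor i/2\rfloor$. Fix an $i$-face $E$ of $Q$. The polytope $P_p\cap E$ is empty or simple of dimension $i$. Following Seidel [12], orient its edges by a generic linear function. Every vertex has at least $i-j$ upward edges or at least $i-j$ downward edges. It is therefore the lowest or highest vertex of a face of codimension $j$. So $\operatorname{vert}(P_p\cap E)$ is at most twice the number of such faces.

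Thin the sample further, keeping each function with probability $p'/p$. A face of codimension $j$ is defined by $j$ constraints, and these all survive with probability at least $(p'/p)^j$. They then define a face of $P_{p'}\cap E$, and distinct sets of constraints define distinct faces. A simple $i$-polytope has at most $2^i$ faces per vertex. Hence
$$
(p'/p)^j\,\mathbb E\operatorname{vert}(P_p\cap E)\le2^{i+1}\,\mathbb E\operatorname{vert}(P_{p'}\cap E).
$$
Each vertex counted by $n_i$ lies in between $1$ and $2^d$ of the faces $E$. Summing over $E$ gives (5). The case $i=d+1$ follows from $n_{d+1}=n_d$.

Put $\lambda=f/Y\le1$. Let $p_0=0$ and $p_j=\lambda^{1/(j(j+1))}$ for $j\ge1$. This sequence is nondecreasing. We claim that, for $0\le j\le\lfloor d/2\rfloor$,
$$
n_{2j+1}(p)=O\big(p^j\lambda^{1/(j+1)}Y\big)\qquad(p_j\le p\le1).
$$
For $j=0$ this is (3). For $j\ge1$, apply (4) twice and use the claim for $j-1$:
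$$
n_{2j+1}(p_j)=O\big(p_j^{j-1}\lambda^{1/j}Y+p_j^{2j}Y\big)=O\big(\lambda^{2/(j+1)}Y\big).
$$
Now (5) with $p'=p_j$ proves the claim, because $p_j^j=\lambda^{1/(j+1)}$. Taking $j=\lfloor d/2\rfloor$ and $p=1$ gives $\operatorname{vert}(P)=O(\lambda^{\beta_d}Y)$. ∎

### A.7 Proof of Theorem 2: Hubs in Higher Dimensions

**(a)** Let $f_\ell$ be the largest number of vertices of a level-$\ell$ cell. We have $f_0=2^d$. Lemmas 1(c) and 5 give $f_\ell=O(f_{\ell-1}^{\beta_d}N^{1-\beta_d})$. Hence
$$
f:=f_{L-1}=O\big(N^{1-\beta_d^{L-1}}\big).
$$
Each chosen cell inherits at most $df$ facets from its parent. Apply Lemma 2 in each parent, using $m+f\le2mf$ when $d=2$. Cauchy–Schwarz and Lemma 1(c) bound the total degree by $O(mf+\sqrt{mfN})$. The total degree is also $O(N)$. Together these give $O(\min\{N,\sqrt{mfN}\})$.

For the lower bounds we may assume that $N$ is large. The case $L=1$ follows from the construction in A.5, since Lemma 4(a) applies in every dimension $d\ge2$. Let $L\ge2$ and $T=c_0N$, with $c_0>0$ a small constant.

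**(b)** Apply Lemma 4(a) with $m=1$ and with $e$ the largest power of two not exceeding $d$. Then $\gamma_e=\gamma_d$.

**(c)** Let $e$ be the largest power of two not exceeding $d-1$, so that $\theta=\gamma_{d-1}^{L-1}$. Put $m'=\min\{m,\lfloor T^\theta\rfloor\}$ and $t=\sqrt{T^\theta/m'}$. Lemma 4(b) gives a network with $O(T)$ nodes, hence at most $N$. Its $m'$ hubs have total degree
$$
\Omega\big(m'tT^{1-\theta}\big)=\Omega\big(\sqrt{m'}\,T^{1-\theta/2}\big)=\Omega\big(\min\{N,\sqrt m\,N^{1-\theta/2}\}\big).\qquad∎
$$

### A.8 Proof of Theorem 3: Sharp Degree-Sparsity

**Upper bounds.** Suppose $m\ge1$ of the $N$ nodes have degree at least $D$, so that $mD\le S_{d,L}(m,N)$. Lemma 1(c) always gives $m/N=O(1/D)$. For $L=1$, Theorem 2(a) gives $m/N=O(D^{-2})$. For $d=2$, Theorem 1 gives $(m/N)^{1-2^{-L}}=O(1/D)$.

**Lower bounds.** If $d=2$ or $L=1$, apply Lemma 4(a) with $e=2$ and with $T$ a large constant multiple of $D^\alpha$. A fraction $\Omega(1/T)$ of the nodes have degree at least $D$.

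If $d\ge3$ and $L\ge2$, apply Lemma 4(b) with $e=2$ and $t=1$. Choose $T$ so that $T^{1-\theta}$ is a large constant multiple of $D$, and take $m\ge T$. There are $O(mD)$ nodes, and $m$ of them have degree at least $D$.

**The domain $\mathbb R^d$.** A network that is generic on $\mathbb R^d$ is generic on almost every axis-parallel box. Indeed, a dependence among tight constraints must involve a side of the box, and it imposes one of finitely many nontrivial affine equations on the positions of the sides. A sufficiently large box has the same RTG as $\mathbb R^d$. Rescaling it to $\mathcal X$ transfers the upper bounds.

For the lower bounds, use the seeds of A.4 with $e=2$ and a single copy of the first-layer family, whose counts hold on all of $\mathbb R^2$. Boundedness was used in three further places.

1. In Step 4, compactness still applies because the set $\{\max_i|g_i|\le\frac12\}\subset\mathbb R^2$ of each corner is bounded. At level one it is a parallelogram. At later levels it lies in the parallelepipeds of the preceding corner.
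2. In Step 6, the $L-1$ neurons carrying $x_3$ need not be active. They multiply the number of sign vectors by at most $3^L$ and add at most $L$ zeros. Now $c=\max\{x_3,-2\}+K\pi$, so $K\pi>3$ still forces $c>1$, and the hub still contains $m$ slices.
3. In Step 1, perturb only the biases. The linear parts of all constraints then stay fixed, so infeasible systems remain infeasible under small perturbations, by Farkas' lemma. The proof of Lemma 1(a) shows that almost all such perturbations are generic.

The same lower bounds follow. ∎
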